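# The Value of an Instrument in Confounded Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a confounded contextual bandit, the noise influences both the context and the reward. Instrumental variables have been proposed as the remedy. But randomizing the action also removes such a confounder, so it has been unclear what an instrument adds. We answer this question for $\nu$-smooth rewards on $d$-dimensional contexts with transversal decision boundaries. Up to one logarithmic factor, the minimax regret is

$$T^{D/(2\nu+D)},\qquad D=d+\min\{\nu-1,\ \nu/s-1,\ 2\tau\},$$

where $s\le\nu$ is the smoothness of the confounding bias and $\tau$ is the degree of ill-posedness of the instrument. The three terms correspond to randomized experiments, regression discontinuity and instrumental variables. Our algorithm attains this rate without knowing the first stage or the quality of the instrument. We also determine the price of guarding against an invalid instrument. For $d\ge2$, an untrusted instrument can give a polynomial gain when it is valid, at no polynomial cost when it is not. For $d=1$ this is impossible.

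## 1 Introduction

A contextual bandit learner observes a context, chooses an action and receives a noisy reward. When the rewards are smooth and the best action changes cleanly across a boundary, little exploration is needed. Each action is played on its own side of the boundary, and those observations show where the boundary lies. This is why regret can be far below $\sqrt T$ [2, 12].

Gong and Zhang [7] let the noise be a latent confounder of contexts and rewards. They use an instrumental variable (IV), with the aim of recovering the regret of the unconfounded problem. Their confounder shifts all actions equally, so randomized comparisons also cancel it [8, 15]. This leaves three basic questions about their model. Does confounding cost anything? If so, how good must an instrument be to reduce the cost? What is risked by relying on an instrument that may be invalid?

**Contributions.** First, we determine the minimax regret up to a factor $\log T$ (Theorems 4.1 and 4.2). Confounding has a polynomial cost, because the confounder can hide almost everything that greedy play would reveal. To locate the boundary within $\varepsilon$, the learner must resolve patches of side $h=\varepsilon^{1/\nu}$. Without confounding, a strip of width $h$ around each patch is informative. With confounding, three sources of information remain.

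| Source | Effective width of the strip | Added dimension $D-d$ |
|---|---|---|
| Randomizing near ties | $\varepsilon$ | $\nu-1$ |
| The discontinuity of the greedy policy | $\varepsilon^{1/s}$ | $\nu/s-1$ |
| The instrument | $h^{1+2\tau}$ | $2\tau$ |

No algorithm does better than the best of the three. In particular, under an arbitrary confounder the regret without an instrument is at least of order $T^{1/3}$, however smooth the rewards are. An instrument then improves the exponent exactly when $\tau<(\nu-1)/2$.

Second, we give a dual IV estimator that certifies its own accuracy. It lets the algorithm discover whether the instrument is worth using.

Third, we find the trade-off between regret under a valid instrument and regret under an invalid one, up to logarithmic factors (Theorem 4.3).

### 1.1 Related Works

*Unobserved Confounders.* Bandits with an action-independent baseline are studied in [4, 8, 15], where randomization gives regret of order $\sqrt T$ for parametric effects. These guarantees do not separate confounded from unconfounded problems in the exponent of $T$. To our knowledge, such a separation is new. Trade-offs for trusting a different causal assumption, a $d$-separator, appear in [3, 17].

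*Instrumental Variable Regression.* Offline minimax rates under ill-posedness are given in [5, 6, 10], and the dual formulation is from [19]. We choose dual functions by bounding a worst-case imbalance, an idea from minimax linear estimation [11].

*Instrumental Variables in Bandits.* The closest works are [7], whose model we adopt, and Li, Luo and Zhang [16], who obtain logarithmic-type regret with instruments in a linear model. Neither determines what is achievable without the instrument or how regret depends on ill-posedness.

*Smooth Bandits.* Without confounding, the minimax regret under a margin condition with exponent one is $T^{d/(2\nu+d)}$ up to logarithms [12, 22]. Per round, this is the plug-in classification rate of [1]. Our instrument-free rate is instead the boundary-estimation rate of [18].

*Discontinuity Designs.* Regression discontinuity [9], its application to algorithmic decisions [20] and tie-breaker designs [14, 21] are established estimation tools. We identify when each is regret-optimal. Our audit uses the fact that testing is easier than estimation [13], as adaptive confidence sets do [23].

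**Overview.** Section 2 states the model, Section 3 the estimators and algorithms, and Section 4 the regret bounds. All proofs are in the appendices.

**Notations.** Contexts lie in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $\gamma>0$, the norm $\|\cdot\|_{C^\gamma}$ bounds all derivatives of order at most $\lceil\gamma\rceil-1$, and the Hölder constants of exponent $\gamma-\lceil\gamma\rceil+1$ of the highest ones. For $\gamma=0$ it is the supremum norm of a measurable function. For a tuple $\phi=(\phi_a)$ we take the largest norm of a component, and we write $\phi_{aa'}=\phi_a-\phi_{a'}$. We put $\ell=\log T$, with $T\ge3$.

Constants $C$ may change from line to line. They depend only on the parameters $d,K,\nu,s,L$ below. The constant $C_\tau$, and the constants in regret bounds and lower-bound proofs, may also depend on $\tau$.

## 2 Problem Formulation

### 2.1 Contextual Bandit With A Latent Confounder

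The triples $(c_t,z_t,e_t)$ are i.i.d. In round $t$ the learner sees the context $c_t$ and the instrument $z_t$. It chooses $a_t\in\{1,\dots,K\}$, where $K\ge2$, and receives

$$y_t=f_{a_t}(c_t)+e_t .$$

The noise may depend on the context. Write $\Delta^g_a=\max_{a'}g_{a'}-g_a$ for the gap of action $a$ under a reward function $g$. The regret is

$$Reg(T)=\sum_{t=1}^T\mathbb E\,\Delta^f_{a_t}(c_t).$$

Fix $\nu>\max\{1,d/2\}$, $s\in[0,\nu]$ and $L\ge1$.

**Assumption 2.1 (Smoothness).** The context has a density $p\ge1/L$. Moreover, $\|p\|_{C^\nu}\le L$, $\|f\|_{C^\nu}\le L$ and $\mathbb E[\exp(|e|/L)\mid c,z]\le2$.

**Assumption 2.2 (Transversality).** For every $c$, and every vector $\lambda$ with sum zero supported on $\{a:\Delta_a^f(c)\le1/L\}$,

$$\Big|\sum_a\lambda_a\nabla f_a(c)\Big|\ge|\lambda|/L .$$

For two actions, this says that $f_1-f_2$ crosses zero with a nonzero gradient. The condition is generic: by Sard's theorem, adding almost any constants to infinitely differentiable rewards makes it hold for some $L$. Let $\mathcal F$ be the set of reward functions satisfying Assumptions 2.1 and 2.2.

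**Assumption 2.3 (Confounding bias).** The function $b(c)=\mathbb E[e\mid c]$ satisfies $\|b\|_{C^s}\le L$.

For $s=0$ this follows from Assumption 2.1, so the confounder is arbitrary. We write $\bar s=\max\{s,1\}$.

### 2.2 Instrumental Variables

We describe an instrument by its strength $\rho\in[0,1]$ and its degree of ill-posedness $\tau\ge0$. For a function $u$ of the instrument, let $\|u\|^2=\mathbb E\,u(z)^2$.

**Assumption 2.4 (Instrument).** We have $\mathbb E[e\mid z]=0$. For each $N\ge2$, the learner is given a linear space $\mathcal U_N$ on which $\|u\|_\infty\le LN^{d/2}\|u\|$. If $\rho>0$, then for each trigonometric polynomial $\omega$ of degree at most $N$ in each coordinate, some $u\in\mathcal U_N$ satisfies

$$\big\|p\,\mathbb E[u(z)\mid c=\cdot\,]-\omega\big\|_{L^1}\le\frac{L}{\log N}\|\omega\|_{L^1},\qquad \|u\|\le \frac{LN^\tau}{\rho}\|\omega\|_{L^2}.$$

This is a quantitative counterpart of the realizability and invertibility assumptions of [7]. The law of $(c,z)$ is unknown. The case $\rho=0$ covers having no instrument.

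**Example 2.1.** Let $z$ be uniform on $\mathbb T^d$ and $c=z+\zeta$, where $\zeta$ is independent of $z$ and

$$\mathbb E\exp(2\pi ik\cdot\zeta)=\rho(1+|k|^2)^{-\tau/2}\qquad(k\in\mathbb Z^d,\ k\ne0).$$

Such a $\zeta$ exists. Take it uniform with probability $1-\rho$. Otherwise take it Gaussian with covariance $GI/(2\pi^2)$, where $G\sim\mathrm{Gamma}(\tau/2,1)$, and $G=0$ if $\tau=0$. Let $\mathcal U_N$ consist of the trigonometric polynomials of degree at most $N$. Dividing Fourier coefficients verifies the conditions on $\mathcal U_N$ for large $L$.

Let $\mathcal P(s,\rho,\tau)$ be the class of instances satisfying Assumptions 2.1–2.4. Let $\mathcal P_{\rm all}$ be the class satisfying only Assumptions 2.1 and 2.2, in which the instrument may be invalid.

## 3 Methods

The algorithm keeps a working model $g\in\mathcal F$. It plays the policy $\pi(g,\beta)$, which chooses uniformly among the actions with $\Delta^g_a(c)\le\beta$. Only errors on the decision boundary of $g$ matter. For $a\neq a'$, let

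$$\Gamma^g_{aa'}=\{c:\Delta^g_a(c)=\Delta^g_{a'}(c)=0\}.$$

We measure errors by

$$\|\phi\|_g=\max_{a\ne a'}\sup_{\Gamma^g_{aa'}}|\phi_{aa'}|,\qquad \mathcal L(g)=\sum_{a\ne a'}\int_{\Gamma^g_{aa'}}f_{aa'}^2\,dS .$$

Here $S$ is $(d-1)$-dimensional Hausdorff measure, and an empty supremum is zero. Note that $f_{aa'}=(f-g)_{aa'}$ on $\Gamma^g_{aa'}$.

We use a large constant $\Lambda$, a small constant $\delta_0$ and a small constant $\kappa\le\delta_0$, chosen in this order. None depends on $\rho$ or $\tau$.

**Lemma 3.1 (Warm-up).** For a large enough constant $C_0$, the data from $n_0=\lceil C_0\ell\rceil$ uniformly random actions determine a function $\hat p:\mathbb T^d\to[1/L,L]$ and a nonempty set $\mathcal V\subset\mathcal F$ with the following property. For every instance in $\mathcal P_{\rm all}$, with probability at least $1-1/T$,

$$f\in\mathcal V,\qquad |p/\hat p-1|\le\kappa,\qquad |(g-f)_{aa'}|\le\kappa,\qquad|\nabla(g-f)_{aa'}|\le\kappa \tag{W}$$

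everywhere, for all $g\in\mathcal V$ and all $a,a'$.

**Lemma 3.2 (Charts).** There are constants $r_0>0$ and $0<r_1\le\min\{r_0,1/L\}$ with the following property. Let $g\in\mathcal F$ and $x\in\mathbb T^d$. List the actions with $\Delta^g_a(x)\le1/L$ in any order as $a_0,\dots,a_k$. Then $k\le d$, and there is a diffeomorphism $\Psi$ from $[-r_0,r_0]^d$ onto a set containing the ball $B(x,r_1)$, such that $\Psi(0)=x$ and

$$g_{a_0a_i}(\Psi(v))=g_{a_0a_i}(x)+v_i\qquad(1\le i\le k).$$

The $C^\nu$ norm of $\Psi$ and the Lipschitz constant of its inverse are at most $C$. All unlisted actions have gap above $1/(2L)$ on the image.

### 3.1 Dual Formulation

Each step below uses $n\le T$ rounds to improve $g\in\mathcal V$ to a target accuracy $\varepsilon\le\delta_0$. Put

$$h=\varepsilon^{1/\nu},\qquad r=\varepsilon^{1/\bar s},\qquad\text{so that }\ \varepsilon\le r\le h .$$

Fix a smooth function $w$ supported in $(2,3)$ with $\int w(t)t^i\,dt=\mathbf 1\{i=0\}$ for integers $0\le i<\nu$. Write $w_h=w(\cdot/h)/h$. All minimizations are carried out to within $\varepsilon$, and all $\varepsilon$-nets have at most $C\varepsilon^{-d}$ points.

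**The boundary step.** Play $\pi(g,\varepsilon)$ if $s\le1$, and $\pi(g,0)$ if $s>1$. For each point $x$ of an $\varepsilon$-net of each $\Gamma^g_{aa'}$, take a chart at $x$ with $a_0=a$ and $a_1=a'$. For a context $c=\Psi(v)$ and an action $\alpha$, define

$$u_x(c,\alpha)=\frac{\prod_{i=2}^dw_h(v_i)}{\hat p(x)\,|\det D\Psi(v)|}\times\begin{cases}r^{-1}\mathbf 1\{|v_1|\le r\}\,(\mathbf 1\{\alpha=a\}-\mathbf 1\{\alpha=a'\}),&s\le1,\\ w_r(v_1)-w_r(-v_1),&s>1.\end{cases}$$

Set $u_x=0$ outside the chart. The first case compares randomized actions, and the second compares the two sides of the boundary. With $\mathbb P_n$ denoting the sample mean, return

$$g'\in\arg\min_{\tilde g\in\mathcal V}\ \max_{x,a,a'}\big|\tilde g_{aa'}(x)-\mathbb P_n[u_x\,y]\big| .$$

**The instrument step.** Play $\pi(g,0)$. Ties have probability zero. Write $\pi(c)$ for a greedy action and $\phi_\pi(c)=\phi_{\pi(c)}(c)$. Define

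$$|\phi|_g=\sup\{|\phi_a(x)|:\Delta^g_a(x)=0\},\qquad \mathcal G=\{\phi:|\phi|_g+\varepsilon\|\phi\|_{C^\nu}\le1\},\qquad N=\lceil\Lambda/h\rceil .$$

Let $\mathbb P_1$ and $\mathbb P_2$ be the means over the two halves of the sample. For each action $a$, and each point $x$ of an $\varepsilon$-net of $\{\Delta^g_a=0\}$, use the first half to look for $u_{x,a}\in\mathcal U_N$ with

$$\mathbb P_1u_{x,a}^2\le\frac{n\varepsilon^2}{\ell},\qquad \sup_{\phi\in\mathcal G}\big|\mathbb P_1[u_{x,a}(z)\phi_\pi(c)]-\phi_a(x)\big|\le\frac14 . \tag{1}$$

If some $u_{x,a}$ does not exist, return nothing. Otherwise return

$$g'\in\arg\min_{\tilde g\in\mathcal V}\ \max_{x,a}\big|\mathbb P_2[u_{x,a}(z)(y-\tilde g_\pi(c))]\big| .$$

Unlike those in [7], these dual functions do not depend on $y$, because $\mathbb E[u(y,z)e]$ need not vanish. The moments also pool all actions. Selecting rounds by their action would amount to selecting on the confounded context.

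**Concentration Inequalities.** The next three results assume (W), $g\in\mathcal V$ and $\varepsilon\le\delta_0$. Probabilities are conditional on the past.

**Theorem 3.1.** Suppose Assumptions 2.1–2.3 hold and $n\varepsilon^2rh^{d-1}\ge\ell$. With probability at least $1-T^{-2}$, the boundary step returns $g'$ with

$$\|f-g'\|_g\le C\varepsilon+2\kappa\|f-g\|_g .$$

**Theorem 3.2.** Suppose Assumptions 2.1, 2.2 and 2.4 hold and $n\varepsilon^2h^d\ge\ell$. There is a constant $C_\tau\ge1$ such that, with probability at least $1-CT^{-2}$, both of the following hold.

(a) If the instrument step returns $g'$, then $\|f-g'\|_g\le C\varepsilon$.

(b) It does return if $n\rho^2\varepsilon^2h^{d+2\tau}\ge C_\tau\ell$.

The third result shows that checking a boundary takes fewer samples than estimating it.

**Theorem 3.3.** Suppose Assumptions 2.1 and 2.2 hold, $0<\beta\le\varepsilon$ and $k\beta\varepsilon^2h^{(d-1)/2}\ge1$. Let $\ell'=2\lceil8\ell\rceil$. From $k\ell'$ rounds of $\pi(g,\beta)$ one can compute a statistic $\hat{\mathcal L}$ such that, with probability at least $1-T^{-2}$,

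$$\mathcal L(g)/C-C\varepsilon^2\le\hat{\mathcal L}\le C(\|f-g\|_g^2+\varepsilon^2).$$

### 3.2 The Design of Bandit Algorithms

**Algorithm 1.** The inputs are $T,\nu,s,L$ and the spaces $\mathcal U_N$.

1. Run the warm-up. Choose any $g\in\mathcal V$ and set $\delta=\delta_0$.
2. For epochs $m=1,2,\dots$, until the horizon is reached, set $n=2^mn_0$ and $\varepsilon=\delta/2$.
   - If $n\varepsilon^2rh^{d-1}\ge\ell$, run the boundary step.
   - Otherwise, if $n\varepsilon^2h^d\ge\ell$, run the instrument step.
   - Otherwise, play $\pi(g,0)$ for $n$ rounds.
   - If a step returned $g'$, replace $(g,\delta)$ by $(g',\varepsilon)$.

The algorithm refits $O(\log T)$ times and does not know $\rho$ or $\tau$. For $s>1$ it is purely greedy after the warm-up.

The second algorithm spends a regret budget $R$ on auditing the instrument.

**Algorithm 2.** Put $\beta=\sqrt{R/T}$ and $\varepsilon_k=\max\{\beta,(k\beta)^{-2\nu/(4\nu+d-1)}\}$.

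1. Run Algorithm 1 with $s=0$. After the warm-up, follow each of its rounds with an audit round that plays $\pi(g,\beta)$ for the same $g$.
2. In each epoch, for $k=1,2,4,\dots$ with $\varepsilon_k\le\delta_0$, compute $\hat{\mathcal L}$ at accuracy $\varepsilon_k$ as soon as the epoch has $k\ell'$ audit rounds.
3. If $\hat{\mathcal L}>C_*(\delta^2+\varepsilon_k^2)$, where $C_*$ is a large constant, stop auditing. Restart Algorithm 1 with its instrument step removed.

## 4 Regret Analysis

Let $D_0=d-1+\nu/\bar s$ and

$$\mathcal R(T)=\min\Big\{T^{\frac{D_0}{2\nu+D_0}},\ \ T(\rho^2T)^{-\frac{2\nu}{2\nu+d+2\tau}}\Big\},$$

where the second term is infinite if $\rho=0$. For fixed $\rho>0$, this has the order stated in the abstract.

**Regret Upper Bound.**

**Theorem 4.1.** For every $\rho$ and $\tau$, Algorithm 1 satisfies $Reg(T)\le C\,\mathcal R(T)\log T$ on $\mathcal P(s,\rho,\tau)$. With the instrument step removed, the bound for $\rho=0$ holds without Assumption 2.4.

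**Regret Lower Bound.** For the lower bounds, $L$ exceeds a constant depending on $d,\nu,s,\tau$, and the spaces $\mathcal U_N$ are those of Example 2.1.

**Theorem 4.2.** Every algorithm has $Reg(T)\ge\mathcal R(T)/C$ on some instance in $\mathcal P(s,\rho,\tau)$. This remains true if $(c,z)$ is known to follow Example 2.1 and $z$ is known to be independent of $e$.

The constants in both theorems are uniform in $\rho$, so the instrument may weaken as $T$ grows. For fixed $\rho>0$, it improves the exponent if and only if $2\tau<\nu/\bar s-1$. The theorems also show that a Lipschitz confounding bias is as harmful as an arbitrary one.

**Remark 4.1.** The regret calculation for Theorem 4.2 uses only an upper bound on the Fourier coefficients of $\zeta$. Hence an instrument with Gaussian first-stage noise of fixed variance gives no improvement in order.

**Remark 4.2.** The separation also holds in the Sobolev reproducing kernel Hilbert spaces considered in [7]. The space of order $\mu>3d/2+2\tau$ contains $C^{\mu+1}$ and embeds in $C^\nu$ for some $\nu>d+2\tau$. So, on the transversal rewards in a large ball of this space, the regret is $\Omega(T^{1/3})$ without an instrument. It is polynomially smaller with an instrument of fixed strength and ill-posedness $\tau$.

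**Possibly Invalid Instruments.** Let $s=0$, and let $\mathcal R_0(T)=T^{(\nu+d-1)/(3\nu+d-1)}$ be the instrument-free rate. For $1\le R\le\mathcal R_0(T)$, define

$$\mathcal R_1(T,R)=\max\Big\{\mathcal R_0(T),\ \ T(TR)^{-\frac{2\nu}{4\nu+d-1}}\Big\}.$$

**Theorem 4.3.**

(a) Algorithm 2 has regret at most $C(R+\mathcal R(T)\log T)$ on every class $\mathcal P(0,\rho,\tau)$. Its regret on $\mathcal P_{\rm all}$ is at most $C\,\mathcal R_1(T,R)\log^2T$.

(b) Any algorithm with regret at most $R$ on $\mathcal P(0,\rho,\tau)$ has regret at least $\mathcal R_1(T,R)/C$ on some instance in $\mathcal P_{\rm all}$.

Thus, up to logarithms, protection against invalidity is free exactly when $R\ge T^{\nu/(3\nu+d-1)}$. For example, take $\nu=2$, $\tau=0$ and $\rho=1$.

- If $d=2$, one algorithm attains $T^{1/3}$ when the instrument is valid and $T^{3/7}$ when it is not. Both rates are optimal.
- If $d=1$, attaining the valid-instrument rate $T^{1/5}$ forces regret $T^{2/5}$ under an invalid instrument. Ignoring the instrument would give $T^{1/3}$.

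## 5 Future Directions

Our guarantees are statistical, and we do not give an efficient method for the minimizations over $\mathcal V$. The algorithm needs $\nu$, $s$ and $L$, and we have not optimized the dependence on $K$. Exact exponents for Sobolev balls and for degenerate crossings remain open. It would also be useful to extend Theorem 4.3 to the choice among many candidate instruments.

## Appendix A. Decision Boundaries

*Proof of Lemma 3.1.* For a uniformly random action $\alpha$,

$$\mathbb E\big[K(\mathbf 1\{\alpha=a\}-\mathbf 1\{\alpha=a'\})\,y\mid c\big]=f_{aa'}(c).$$

Both $f_{aa'}$ and $p$ are Lipschitz, and $p\ge1/L$. Fix a constant $\eta>0$. By Bernstein's inequality, histograms on a fixed fine grid estimate these functions uniformly within $\eta$, with probability at least $1-1/T$, once $C_0$ is large. Clip the density estimate to $[1/L,L]$ to obtain $\hat p$. Let $\mathcal V$ consist of the $g\in\mathcal F$ whose differences $g_{aa'}$ are within $\eta$ of the estimates. If there are none, let $\mathcal V=\mathcal F$.

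For $0<t<1$, Taylor's formula gives

$$\|\nabla\phi\|_\infty\le2\|\phi\|_\infty/t+Ct^{\min\{\nu-1,1\}}\|\phi\|_{C^\nu}.$$

Apply this to $\phi=(g-f)_{aa'}$ with $t=\sqrt\eta$, and take $\eta$ small. $\square$

*Proof of Lemma 3.2.* By Assumption 2.2, the matrix with rows $\nabla g_{a_0a_i}(x)$ has full row rank and singular values in $[1/L,C]$. Hence $k\le d$. Complete the functions $g_{a_0a_i}-g_{a_0a_i}(x)$ with $d-k$ orthonormal linear coordinates orthogonal to these rows. The resulting map has bounded $C^\nu$ norm, and its derivative at $x$ has a bounded inverse.

Since $\nu>1$, the derivative has a modulus of continuity that is uniform over $\mathcal F$. The inverse function theorem therefore gives an inverse $\Psi$ on a cube of uniform size, with the stated bounds. Gaps are Lipschitz, so shrinking $r_0$ gives the last claim. $\square$

**Lemma A.1.** Let $g\in\mathcal F$ and $a\ne a'$, and write $\Gamma=\Gamma^g_{aa'}$.

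(a) If $t=\Delta_a^g(c)+\Delta^g_{a'}(c)\le r_1$, then some $x\in\Gamma$ has $|x-c|\le Ct$.

(b) For every $t\ge0$, the set $\{\Delta_a^g+\Delta^g_{a'}\le t\}$ has volume at most $Ct$.

(c) We have $S(\Gamma)\le C$. For $x\in\Gamma$ and $0<t\le r_1$, we have $t^{d-1}/C\le S(\Gamma\cap B(x,t))\le Ct^{d-1}$.

*Proof.* We use charts with $a_0=a$ and $a_1=a'$.

(a) In the chart at $c$, put $v_1=-g_{aa'}(c)$ and $v_i=\max\{0,-g_{aa_i}(c)\}$ for $2\le i\le k$. Set the other coordinates to zero. Then $|v_i|\le t$ for all $i$, and $\Psi(v)\in\Gamma$.

(b) We may assume $t\le r_1$. Cover the set by a bounded number of balls of radius $r_1$ centered in it. In each corresponding chart, the set lies in a slab of width $2t$.

(c) In the chart at $x$, the set $\Gamma$ lies in $\{v_1=0\}$ and contains $\{v_1=0,\ v_2,\dots,v_d\ge0\}$. This gives the local bounds, and a covering gives $S(\Gamma)\le C$. $\square$

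**Lemma A.2.** Assume (W), $g\in\mathcal V$ and $\beta\le\delta_0$. One round of $\pi(g,\beta)$ has expected regret at most $C(\mathcal L(g)+\beta^2)$. Moreover, $\mathcal L(g)\le C\|f-g\|_g^2$.

*Proof.* The second claim follows from Lemma A.1(c). For the first, suppose $a$ is played at $c$ and $a'\ne a$ is optimal. Put $t=\Delta^g_a(c)+\Delta^g_{a'}(c)$. Then $g_{a'a}(c)\le2\beta-t$. Since $f_{a'a}(c)\ge0$, (W) gives $t\le2\beta+\kappa\le r_1$.

Take $x$ from Lemma A.1(a) and let $\mu=|f_{aa'}(x)|$. The function $(f-g)_{a'a}$ is $\kappa$-Lipschitz, so for small $\kappa$,

$$0\le f_{a'a}(c)\le2\beta-t+\mu+C\kappa t\le2\beta+\mu-t/2 .$$

If $\mu\le\beta$, the loss is at most $3\beta$ and $t\le6\beta$. By Lemma A.1(b), this case contributes at most $C\beta^2$.

If $\mu>\beta$, the loss is at most $3\mu$ and $|c-x|\le C\mu$. On $\Gamma^g_{aa'}\cap B(x,\mu)$ we have $\mu/2\le|f_{aa'}|\le2\mu$. Since $\mu\le\kappa\le r_1$, this set has measure at least $\mu^{d-1}/C$. Hence the loss is at most

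$$C\int_{\Gamma^g_{aa'}}|f_{aa'}(x')|^{2-d}\,\mathbf 1\{|c-x'|<C|f_{aa'}(x')|\}\,dS(x').$$

Integrating over $c$ and summing over pairs gives $C\mathcal L(g)$. $\square$

**Lemma A.3.** Under (W), all $g,g'\in\mathcal V$ satisfy $\|f-g'\|_{g'}\le2\|f-g'\|_g+C\kappa\|f-g\|_g$.

*Proof.* If $\phi$ is a difference of two members of $\mathcal V$, then

$$|\phi_{aa'}(c)|\le\|\phi\|_g+C_1\kappa\big(\Delta^g_a(c)+\Delta^g_{a'}(c)\big). \tag{2}$$

When the gaps sum to at most $r_1$, this follows from Lemma A.1(a) and $|\nabla\phi_{aa'}|\le2\kappa$. Otherwise it follows from $|\phi_{aa'}|\le2\kappa$. We take $C_1\kappa\le1/4$.

Let $x\in\Gamma^{g'}_{aa'}$, and let $a^\circ$ be optimal for $g$ at $x$. Applying (2) to $g'-g$ gives

$$0\le g'_{aa^\circ}(x)\le\|g'-g\|_g-\tfrac34\Delta^g_a(x).$$

So $\Delta^g_a(x)\le2\|g'-g\|_g$, and likewise for $a'$. Applying (2) to $f-g'$ now gives

$$|(f-g')_{aa'}(x)|\le\|f-g'\|_g+4C_1\kappa\big(\|f-g'\|_g+\|f-g\|_g\big).\qquad\square$$

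## Appendix B. Concentration Inequalities

Let $u$ be a fixed bounded function of the context, instrument and action. Under a fixed policy, Assumption 2.1 gives $\mathbb E|uy|^j\le C^jj!\,\|u\|_\infty^{j-2}\,\mathbb Eu^2$ for $j\ge2$. By Bernstein's inequality, with probability at least $1-T^{-2}$,

$$|(\mathbb P_n-\mathbb E)[uy]|\le C\Big(\sqrt{\ell\,\mathbb Eu^2/n}+\ell\|u\|_\infty/n\Big) \tag{3}$$

holds simultaneously for any given $CT^d$ such functions. The same is true with $e$ in place of $y$. The conditions of Theorems 3.1 and 3.2 imply $\varepsilon\ge T^{-1/2}$, so (3) applies to our nets.

### B.1 Proof of Theorem 3.1

Fix $x,a,a'$. On the support of $u_x$, each listed action $a_i$ with $i\ge2$ has gap at least $v_i>2h>\varepsilon$. Unlisted actions have gap above $1/(2L)>\varepsilon$. So only $a$ and $a'$ are played there, and $g_{aa'}=v_1$.

Let $H=(pf_{aa'})\circ\Psi/\hat p(x)$, which has $C^\nu$ norm at most $C$.

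Suppose $s\le1$, so that $r=\varepsilon$. On $|v_1|\le r$ the two actions are chosen by a fair coin independent of $e$. Therefore

$$\mathbb E[u_xy]=\int\frac{\mathbf 1\{|v_1|\le r\}}{2r}\prod_{i\ge2}w_h(v_i)\,H(v)\,dv=H(0)+O(r+h^\nu),$$

by Taylor's formula and the moment conditions on $w$.

Suppose $s>1$. Then $\mathbb E[y\mid c]=f_{a'}+b+f_{aa'}\mathbf 1\{v_1>0\}$ on the support. The function $(p(f_{a'}+b))\circ\Psi$ has bounded $C^s$ norm. The kernel $w_r(v_1)-w_r(-v_1)$ annihilates polynomials of degree below $s$, so this part contributes $O(r^s)$. The remaining part is

$$\int w_r(v_1)\prod_{i\ge2}w_h(v_i)\,H(v)\,dv=H(0)+O(h^\nu).$$

In both cases $\mathbb E[u_xy]=H(0)+O(\varepsilon)$. By (W),

$$|H(0)-f_{aa'}(x)|\le\kappa|f_{aa'}(x)|\le\kappa\|f-g\|_g .$$

Both $\|u_x\|_\infty$ and $\mathbb Eu_x^2$ are at most $C/(rh^{d-1})$. So (3) gives, at all net points,

$$|\mathbb P_n[u_xy]-f_{aa'}(x)|\le C\varepsilon+\kappa\|f-g\|_g .$$

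Since $f\in\mathcal V$, the error $|(f-g')_{aa'}|$ on the net is at most twice this bound plus $\varepsilon$. Lipschitz continuity extends the bound to the whole boundary. $\square$

### B.2 Proof of Theorem 3.2

*Uniform deviations.* The hypothesis gives $N^d\ell/n\le C\Lambda^d\varepsilon^2$, which is as small as we wish by the choice of $\delta_0$. An orthonormal basis $(u_j)$ of $\mathcal U_N$ satisfies $\sum_ju_j^2\le L^2N^d$. In particular, $\dim\mathcal U_N\le L^2N^d$. By the matrix Chernoff inequality [24], except with probability $CN^d\exp(-n/(CN^d))\le T^{-2}$,

$$\tfrac12\|u\|^2\le\mathbb P_iu^2\le2\|u\|^2\qquad(u\in\mathcal U_N,\ i=1,2). \tag{4}$$

Let $\Theta_i=\sup_{\|u\|\le1}\mathbb P_iu^2$. We always have $\Theta_i\le L^2N^d\le CT$, so (4) implies $\mathbb E\Theta_i\le C$.

For $\phi,\phi'\in\mathcal G$ and $\|u\|,\|u'\|\le1$, we have $|\phi_\pi|\le1$ and

$$\|u\phi_\pi-u'\phi'_\pi\|_{L^2(\mathbb P_i)}\le\Theta_i^{1/2}\big(\|u-u'\|+\|\phi-\phi'\|_\infty\big).$$

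The unit ball of $C^\nu$ has supremum-norm metric entropy at most $Ct^{-d/\nu}$ at scale $t$ [25, Theorem 2.7.1]. So $\mathcal G$ has entropy at most $Ch^{-d}t^{-d/\nu}$. Symmetrization and Dudley's entropy integral give

$$\mathbb E\sup_{\|u\|\le1,\,\phi\in\mathcal G}|(\mathbb P_i-\mathbb E)[u\phi_\pi]|\le\frac C{\sqrt n}\int_0^4\sqrt{N^d\log(C/t)+h^{-d}t^{-d/\nu}}\,dt\le C\sqrt{N^d/n}.$$

The integral converges because $\nu>d/2$. The functions are bounded by $LN^{d/2}$. By the bounded differences inequality, the supremum is therefore at most $C\sqrt{N^d\ell/n}$ with probability at least $1-T^{-2}$. Consequently, for $i=1,2$ and all $u\in\mathcal U_N$ with $\|u\|^2\le2n\varepsilon^2/\ell$,

$$\sup_{\phi\in\mathcal G}|(\mathbb P_i-\mathbb E)[u\phi_\pi]|\le C\varepsilon N^{d/2}\le C\Lambda^{d/2}\delta_0^{1-d/(2\nu)}\le\tfrac18 . \tag{5}$$

*Part (a).* Suppose the functions in (1) exist. By (4), $\|u_{x,a}\|^2\le2n\varepsilon^2/\ell$. Combine (1) with (5) for both halves. By homogeneity, every tuple $\phi\in C^\nu$ satisfies

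$$\big|\mathbb P_2[u_{x,a}\phi_\pi]-\phi_a(x)\big|\le\tfrac12\big(|\phi|_g+\varepsilon\|\phi\|_{C^\nu}\big). \tag{6}$$

The functions $u_{x,a}$ are independent of the second half, and $\mathbb E[e\mid z]=0$. So (3) gives

$$|\mathbb P_2[u_{x,a}e]|\le C\varepsilon\big(1+\sqrt{N^d\ell/n}\big)\le C\varepsilon .$$

Thus the objective is at most $C\varepsilon$ at $f$, and hence also at $g'$. Subtracting, $\phi=f-g'$ satisfies $|\mathbb P_2[u_{x,a}\phi_\pi]|\le C\varepsilon$. By (6) and Lipschitz continuity, $|\phi|_g\le C\varepsilon+|\phi|_g/2$. Therefore $\|\phi\|_g\le2|\phi|_g\le C\varepsilon$.

*Part (b).* Fix $(x,a)$ and a chart at $x$ with $a_0=a$. For a small constant $\lambda$, define

$$\omega_0(\Psi(v))=|\det D\Psi(0)|^{-1}\prod_{i=1}^dw_{\lambda h}(v_i),$$

and let $\omega_0=0$ outside the chart. On its support, $a$ is the only greedy action. Changing variables and using the moment conditions, we get for $\phi\in\mathcal G$,

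$$\Big|\int\omega_0\phi_\pi-\phi_a(x)\Big|\le C\big(\lambda^\nu+h^{\min\{\nu-1,1\}}\big).$$

The second term accounts for the variation of $\det D\Psi$.

The product Jackson kernel is a probability density and a trigonometric polynomial of degree at most $N$, with first absolute moment at most $C/N$. Let $\omega$ be its convolution with $\omega_0$. Since $\|\nabla\omega_0\|_{L^1}\le C/(\lambda h)$,

$$\|\omega-\omega_0\|_{L^1}\le\frac C{\lambda\Lambda},\qquad\|\omega\|_{L^1}\le C,\qquad\|\omega\|_{L^2}\le C(\lambda h)^{-d/2}.$$

Let $u$ be the function that Assumption 2.4 provides for $\omega$. Then

$$\sup_{\phi\in\mathcal G}\big|\mathbb E[u\phi_\pi]-\phi_a(x)\big|\le C\Big(\lambda^\nu+h^{\min\{\nu-1,1\}}+\frac1{\lambda\Lambda}+\frac1{\log N}\Big)\le\frac18,$$

after choosing $\lambda$, then $\Lambda$, then $\delta_0$. For a large enough $C_\tau$, we also have

$$\|u\|^2\le\tfrac12C_\tau\rho^{-2}h^{-d-2\tau}\le \frac{n\varepsilon^2}{2\ell}.$$

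By (4) and (5), $u$ satisfies (1). $\square$

### B.3 Proof of Theorem 3.3

Take a maximal $h$-separated subset of each $\Gamma^g_{aa'}$. By Lemma A.1(c), there are at most $Ch^{1-d}$ points in total. At each point $x$, take a chart with $a_0=a$ and $a_1=a'$, and write $v=(v_1,v')$. For each monomial $P$ of degree below $\nu$ in $d-1$ variables, define

$$u_{x,P}(\Psi(v),\alpha)=\frac{\mathbf 1\{|v_1|\le\beta,\ v'/h\in[2,3]^{d-1}\}\,P(v'/h)}{\beta h^{d-1}|\det D\Psi(v)|}\big(\mathbf 1\{\alpha=a\}-\mathbf 1\{\alpha=a'\}\big).$$

As in Section B.1, $\mathbb E[u_{x,P}\,y]=\theta_{x,P}+O(\beta)$, where

$$\theta_{x,P}=\int_{[2,3]^{d-1}}P(t)\,(pf_{aa'})(\Psi(0,ht))\,dt .$$

The points $\Psi(0,ht)$ in this integral lie in $\Gamma^g_{aa'}$, so $|\theta_{x,P}|\le C\|f-g\|_g$.

On a fixed bounded cube, $t\mapsto(pf_{aa'})(\Psi(0,ht))$ is within $C\varepsilon$ of a polynomial of degree below $\nu$. All norms on such polynomials are equivalent, and $p\ge1/L$. Hence

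$$\sup_{\Gamma^g_{aa'}\cap B(x,h)}f_{aa'}^2\le C\Big(\sum_P\theta_{x,P}^2+\varepsilon^2\Big).$$

Let $X$ be the vector with coordinates $h^{(d-1)/2}u_{x,P}\,y$, and let $\mu=\mathbb EX$. The bounds above and Lemma A.1(c) give

$$\mathcal L(g)/C-C\varepsilon^2\le|\mu|^2\le C(\|f-g\|_g^2+\varepsilon^2). \tag{7}$$

The supports of the $u_{x,P}$ have bounded overlap, so $\mathbb EXX^\top\preceq(C/\beta)I$. Let $\bar X$ and $\bar X'$ be independent means of $k$ observations each. Their inner product has mean $|\mu|^2$ and variance at most

$$C\Big(\frac{|\mu|^2}{k\beta}+\frac{h^{1-d}}{(k\beta)^2}\Big)\le C(|\mu|^2\varepsilon^2+\varepsilon^4).$$

By Chebyshev's inequality, it is within $|\mu|^2/2+C\varepsilon^2$ of $|\mu|^2$ with probability at least $7/8$. Let $\hat{\mathcal L}$ be the median of $\lceil8\ell\rceil$ independent copies. By Hoeffding's inequality, it obeys the same bound with probability at least $1-T^{-2}$. Now apply (7). $\square$

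## Appendix C. Regret Analysis

With $h$ and $r$ as functions of $\varepsilon$, define

$$I(\varepsilon)=\varepsilon^2h^{d-1}\max\{r,\rho^2h^{1+2\tau}\}.$$

Let $\varepsilon_*(t)$ solve $tI(\varepsilon)=1$. Then $\mathcal R(t)=t\varepsilon_*(t)^2$. Since $I(\varepsilon)/\varepsilon^2$ is increasing,

$$\varepsilon_*(t/\lambda)\le\sqrt\lambda\,\varepsilon_*(t)\qquad(\lambda\ge1). \tag{8}$$

Also $\varepsilon_*(1)=1$, so $t^{-1/2}\le\varepsilon_*(t)\le1$ for $t\ge1$.

### C.1 Regret upper bound

*Proof of Theorem 4.1.* Except with probability $C/T$, (W) holds and the conclusions of Theorems 3.1 and 3.2 hold at every completed step. The exceptional event costs at most $C$. Let $g_m,\delta_m,n_m$ be the values in epoch $m$.

We first show that $\|f-g_m\|_{g_m}\le A\delta_m$ for a constant $A\ge1$. This holds initially because $\kappa\le\delta_0$. At an update, $\delta_m=2\varepsilon$. Lemma A.3 and the two theorems give

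$$\|f-g'\|_{g'}\le C\varepsilon+C\kappa A\varepsilon\le A\varepsilon,$$

provided $A\ge2C$ and $C\kappa\le1/2$.

Next let $\bar\varepsilon_m=\varepsilon_*(n_m/(C_\tau\ell))$. If $\delta_m/2\ge\bar\varepsilon_m$, then $n_mI(\delta_m/2)\ge C_\tau\ell$. So either the boundary step runs, or the instrument step runs and returns. In both cases $\delta$ is halved.

By (8), $\bar\varepsilon_m\le\sqrt2\,\bar\varepsilon_{m+1}$. So the ratio $\delta_m/\bar\varepsilon_m$ decreases whenever $\delta$ is halved, and otherwise its next value is at most $2\sqrt2$. Since $\bar\varepsilon_1\ge1/C$, we have $\delta_m\le C\bar\varepsilon_m$ for all $m$. Using (8) again,

$$\sum_mn_m\delta_m^2\le C\ell\sum_m\mathcal R(n_m)\le C\ell\,\mathcal R(T). \tag{9}$$

The last step holds because $n_m\le2T$ and $2^{d/(2\nu+d)}\mathcal R(n)\le\mathcal R(2n)\le2\mathcal R(n)$.

By Lemma A.2, each round of epoch $m$ costs at most $C\delta_m^2$. The warm-up costs at most $C\ell$. This proves the bound. Assumption 2.4 was used only for the instrument step, which gives the last claim. $\square$

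### C.2 Regret lower bound

*Proof of Theorem 4.2.* Let $(c,z)$ follow Example 2.1, so that $c$ is uniform. Put $\varepsilon=\eta\,\varepsilon_*(T)$ for a small constant $\eta$. Then $TI(\varepsilon)\le\eta^2$. Write $c=(x,v)$, with $x\in[-\frac12,\frac12)$ and $v\in\mathbb T^{d-1}$.

*Rewards.* Choose $M=\lfloor1/h\rfloor^{d-1}$ disjoint cubes of side $h$ in $\mathbb T^{d-1}$. Let $\chi_j$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported in cube $j$ and equals one on the concentric cube of half the side. If $d=1$, take $M=1$ and $\chi_1=1$. Let $Q_j$ be the product of $[-h,h]$ and cube $j$.

Fix a smooth $\psi$ supported in $(-1,1)$ and equal to one on $[-\frac14,\frac14]$, with $\int_0^1\psi(t)t^i\,dt=0$ for $0\le i\le\lceil\tau\rceil$. For $\sigma\in\{\pm1\}^M$, put

$$\psi_j(c)=\varepsilon\,\psi(x/h)\chi_j(v),\qquad\psi_\sigma=\sum_j\sigma_j\psi_j,$$

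$$f_1=\sin(2\pi x)+\psi_\sigma,\qquad f_2=0,\qquad f_a=-3\quad(a\ge3).$$

These rewards lie in $\mathcal F$, because $\|\psi_\sigma\|_{C^\nu}\le C$ and $|\nabla\psi_\sigma|\le C\varepsilon/h$ is small. Call a round a *deviation* if $\mathbf 1\{a_t=1\}\ne\mathbf 1\{x_t>0\}$.

*The confounder.* Let $\vartheta$ be a smooth function with values in $[0,1]$, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Put $B_j=\psi_j\,\vartheta(x/r)$ and $B_\sigma=\sum_j\sigma_jB_j$. Let $q$ be the logistic density, which satisfies $|q'|\le q$ and $|q''|\le q$. Given $(c,z)$, let $e$ have density

$$q(e+B_\sigma(c))+J_\sigma(e,z),\qquad J_\sigma(t,z)=q(t)-\mathbb E[q(t+B_\sigma(c))\mid z].$$

We have $\int J_\sigma\,dt=0$ and $|J_\sigma|+|\partial_tJ_\sigma|\le C\varepsilon q$. So this is a density between $q/2$ and $2q$, and the tail condition holds. Its average over $c$ given $z$ is exactly $q$. Hence $e$ is centered and independent of $z$.

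With $\zeta'$ an independent copy of $\zeta$, the bias at a point $c$ is

$$b(c)=-B_\sigma(c)+\mathbb E\,B_\sigma(c-\zeta'+\zeta).$$

Derivatives of $B_\sigma$ of order $i$ are $O(\varepsilon r^{-i})$. Thus $\|b\|_{C^{\bar s}}\le2\|B_\sigma\|_{C^{\bar s}}\le C$, and the instance belongs to $\mathcal P(s,\rho,\tau)$.

*What the instrument reveals.* The Fourier transform of $\psi\mathbf 1_{(0,1)}$ vanishes at zero and is at most $C\min\{|\xi|^\tau,|\xi|^{-1}\}$ in modulus. Let $G_j=\psi_j\mathbf 1\{x>0\}$. Its Fourier coefficients with $k_1=0$ vanish. By Parseval's identity,

$$\|\mathbb E[G_j\mid z]\|^2\le C\rho^2\varepsilon^2h^{d+1}\sum_{k_1\ne0}|k_1|^{-2\tau}\min\{|hk_1|^{2\tau},|hk_1|^{-2}\}\le C\rho^2\varepsilon^2h^{d+2\tau}.$$

Also $\|B_j-G_j\|_{L^2}^2\le C\varepsilon^2rh^{d-1}$. Therefore

$$\|\mathbb E[B_j\mid z]\|^2\le CI(\varepsilon). \tag{10}$$

*Information in one round.* Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. Given $(c,z,a)$, subtract the unperturbed reward from $y$. The result has density

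$$q(t-\gamma_\sigma+B_\sigma(c))+J_\sigma(t-\gamma_\sigma,z),\qquad\gamma_\sigma=\psi_\sigma(c)\mathbf 1\{a=1\}.$$

This density is at least $q(t)/C$. Replacing $\sigma$ by $\sigma^j$ changes it in three ways.

- The first term changes by at most $Cq(t)\,|\psi_j(c)\mathbf 1\{a=1\}-B_j(c)|$.
- The shift of the argument of $J_\sigma$ contributes at most $Cq(t)\,\varepsilon^2\mathbf 1\{c\in Q_j\}$.
- By Taylor's formula, $|J_\sigma-J_{\sigma^j}|\le Cq(t)\big(|\mathbb E[B_j\mid z]|+\varepsilon^2\,\mathbb P(c\in Q_j\mid z)\big)$.

The first contribution vanishes when $|x|\ge\|\psi\|_\infty r$, unless the round is a deviation. Let $N_j$ count the deviations in $Q_j$ with $|x|\ge\|\psi\|_\infty r$. Bound the Kullback–Leibler divergence in each round by the $\chi^2$ divergence. By the chain rule, (10) and $\varepsilon^4h^d\le I(\varepsilon)$, the laws $P_\sigma$ of the interaction satisfy

$$\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le CTI(\varepsilon)+C\varepsilon^2\,\mathbb E_\sigma N_j .$$

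*Conclusion.* We may assume that the regret is at most $T\varepsilon^2$ for every $\sigma$, since otherwise we are done. For $|x|\le1/4$ we have $|\sin2\pi x|\ge4|x|$. So each deviation counted by $N_j$ costs at least $\varepsilon$, and $\sum_j\mathbb E_\sigma N_j\le T\varepsilon\le Tr$. Since $1/M\le Ch^{d-1}$,

$$\frac1M\sum_j\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le CTI(\varepsilon)\le C\eta^2\le\frac12 .$$

By Pinsker's inequality, the average over $j$ of $\mathrm{TV}(P_\sigma,P_{\sigma^j})$ is at most $1/2$.

The set $E_j=\{|x|\le\varepsilon/(4\pi),\ \chi_j(v)=1\}$ has volume at least $\varepsilon h^{d-1}/C$. On it, $\sigma_jf_1\ge\varepsilon/2$. So a round in $E_j$ costs at least $\varepsilon/2$ unless $\mathbf 1\{a_t=1\}=\mathbf 1\{\sigma_j=1\}$. The pair $(c_t,z_t)$ is independent of the past, and its law does not depend on $\sigma$. Hence the regret averaged over $\sigma$ is at least

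$$\frac{T\varepsilon}4\sum_j\mathrm{vol}(E_j)\Big(1-2^{-M}\sum_\sigma\mathrm{TV}(P_\sigma,P_{\sigma^j})\Big)\ge\frac{T\varepsilon^2}C=\frac{\eta^2\,\mathcal R(T)}{C}.\qquad\square$$

### C.3 Possibly invalid instruments

*Proof of Theorem 4.3(a).* Since $R\le\mathcal R_0(T)$, we may assume $\beta\le\delta_0$; bounded $T$ is absorbed in the constants. The accuracy $\varepsilon_k$ meets the conditions of Theorem 3.3, and there are at most $C\ell^2$ tests. We work on the event that (W) and all their conclusions hold. Its complement costs at most $C$.

Suppose the instance is in $\mathcal P(0,\rho,\tau)$. Section C.1 gives $\|f-g\|_g\le A\delta$ throughout, except with probability $C/T$. So no test rejects if $C_*$ is large. By Lemma A.2 and (9), the regret is at most $C(\ell\mathcal R(T)+T\beta^2)$, and $T\beta^2=R$.

Now take any instance in $\mathcal P_{\rm all}$. The working model always lies in $\mathcal V$, so Lemma A.2 still applies. Also, $\delta$ is halved whenever the boundary step runs. The derivation of (9) with $\rho=0$ therefore gives $\sum_mn_m\delta_m^2\le C\ell\mathcal R_0(T)$ with no assumption on the instrument.

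Consider an epoch in which $j$ audit rounds are played. It costs at most $C(j+1)(\mathcal L(g)+\delta^2+\beta^2)$. If $j\le\ell'$, this is at most $C\ell$.

Otherwise, let $k$ be the largest power of two with $k\ell'<j$, so that $j\le2k\ell'$. Either test $k$ was passed, or $\varepsilon_k>\delta_0$. In both cases $\mathcal L(g)\le C(\delta^2+\varepsilon_k^2)$. The quantity $k\varepsilon_k^2$ is nondecreasing in $k$, and

$$T\varepsilon_T^2=\max\big\{R,\ T(TR)^{-2\nu/(4\nu+d-1)}\big\}\le\mathcal R_1(T,R).$$

So the epoch costs at most $Cn_m\delta_m^2+C\ell\mathcal R_1(T,R)$. There are at most $C\ell$ epochs. After a rejection, Theorem 4.1 bounds the remaining regret by $C\ell\mathcal R_0(T)$. $\square$

*Proof of Theorem 4.3(b).* Theorem 4.2 with $s=\rho=0$ gives the lower bound $\mathcal R_0(T)/C$. Put $\varepsilon=\eta(TR)^{-\nu/(4\nu+d-1)}$ for a small constant $\eta$. It remains to prove the lower bound $T\varepsilon^2/C$. Since $R\le\mathcal R_0(T)$, we may assume $T\varepsilon^2\ge C'R$ for a large constant $C'$.

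*Instances.* Use $(c,z)$, $Q_j$ and $\psi_j$ from Section C.2 with this $\varepsilon$. Let $\xi$ be standard normal and independent of $(c,z)$. The null instance $P_0$ has the unperturbed rewards and $e=\xi$. It lies in $\mathcal P(0,\rho,\tau)$, so its regret is at most $R$. The alternative $P_\sigma\in\mathcal P_{\rm all}$ has the rewards indexed by $\sigma$ and

$$e=\xi-\psi_\sigma(c)\mathbf 1\{x>0\}.$$

Let $\bar P$ be the average of the laws $P_\sigma$ of the interaction.

*The mixture is close to the null.* Under $P_0$, put

$$\gamma_{jt}=\psi_j(c_t)\big(\mathbf 1\{a_t=1\}-\mathbf 1\{x_t>0\}\big),\qquad W_j=\sum_t\gamma_{jt}\xi_t,\qquad V_j=\sum_t\gamma_{jt}^2 .$$

The $\psi_j$ have disjoint supports, so $d\bar P/dP_0=\prod_j\exp(-V_j/2)\cosh W_j$. We have $\log\cosh t\ge t^2/2-t^4/12$ and $\mathbb E_0W_j^2=\mathbb E_0V_j$. The Burkholder–Rosenthal inequality gives $\mathbb E_0W_j^4\le C\,\mathbb E_0V_j^2$. Let $N_j$ now count all deviations in $Q_j$. Then

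$$\mathrm{KL}(P_0\|\bar P)\le\frac1{12}\sum_j\mathbb E_0W_j^4\le C\varepsilon^4\sum_j\mathbb E_0N_j^2 . \tag{11}$$

To bound $N_j$, put $\lambda=Th^{d-1}$. Let $n_j(u)$ count the rounds with $c_t\in Q_j$ and $|x_t|\le u$, and set $\Xi_j=\sup_{u\ge0}(n_j(u)-4\lambda u)\ge0$. The count $n_j(k/\lambda)$ is binomial with mean at most $2k$, so $\mathbb E_0\exp(n_j(k/\lambda))\le\exp(3.5k)$. Hence

$$\mathbb E_0\exp(\Xi_j)\le\sum_{k\ge1}\exp\big(3.5k-4(k-1)\big)\le C .$$

Let $R_j$ be the sum of the null gaps incurred in $Q_j$, so that $\sum_j\mathbb E_0R_j\le R$. A deviation there costs at least $4|x_t|$. So if $N_j>0$, at least half of the deviations have $|x_t|\le R_j/N_j$. This gives $N_j/2\le\Xi_j+4\lambda R_j/N_j$, and thus $N_j^2\le4\Xi_j^2+16\lambda R_j$. By (11),

$$\mathrm{KL}(P_0\|\bar P)\le C\varepsilon^4\big(h^{1-d}+TRh^{d-1}\big)\le\frac18$$

for small $\eta$. Here we used $\nu>d/2$ for the first term and the definition of $\varepsilon$ for the second. So $\mathrm{TV}(P_0,\bar P)\le1/4$.

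*Regret under the mixture.* Define

$$F_\sigma=\bigcup_j\Big\{\chi_j(v)=1,\ \ \frac{\varepsilon}{8\pi}\le-\sigma_jx\le\frac{\varepsilon}{4\pi}\Big\}.$$

Its volume is at least $4\eta_1\varepsilon$ for a constant $\eta_1>0$. Under $P_\sigma$, a round in $F_\sigma$ that is not a deviation costs at least $\varepsilon/2$.

Let $\mathcal E$ be the event that at most $\eta_1T\varepsilon$ deviations have $\varepsilon/(8\pi)\le|x_t|\le\varepsilon/(4\pi)$. Under the null, each such deviation costs at least $\varepsilon/(2\pi)$. For large $C'$, Markov's inequality gives $P_0(\mathcal E)\ge3/4$. Hence $\bar P(\mathcal E)\ge1/2$.

Also $T\varepsilon\ge C'$. So for every $\sigma$, at least $2\eta_1T\varepsilon$ contexts fall in $F_\sigma$ with probability at least $3/4$. For uniformly random $\sigma$, both events hold with probability at least $1/4$, and the loss is then at least $\eta_1T\varepsilon^2/2$. Some $\sigma$ therefore has $Reg(T)\ge\eta_1T\varepsilon^2/8$. $\square$
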